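# Theoretical Analysis of Hard Negative Mining: A Water-Filling Law for the Features That Contrastive Learning Keeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard negatives are used to make contrastive models learn rare features. Recent feature-learning theory prescribes which features a hard negative shares with its anchor, but a miner can only choose among $N$ random candidates. We determine what mining achieves for ReLU dual encoders with weight decay on sparse coding data. Given feature frequencies $\epsilon_j$, define a water level $D$ by
$$\sum_j(\epsilon_j-D)_+\log(1/\epsilon_j)=\log N .$$
When samples carry many features and weight decay is not exponentially small, this level is a sharp threshold. For every convex contrastive loss, every minimizer gives exactly zero weight to the features below it. The sigmoid loss with the single hardest negative attains the threshold and gives asymptotically equal weight to the features above it, without knowing any frequency. The standard sigmoid loss on all $N$ negatives falls short. We also locate the pool size at which mining collapses, and show that masking the anchor with keep rate $q$ gives the water level of a pool of size $N^{1/q}$. For linear encoders, gradient descent converges to these solutions.

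## 1 Introduction

A contrastive model can often match an image to its caption from a few common features. It then has little reason to represent the rare features on which fine-grained recognition depends. A standard remedy is to train against negatives that the current model finds confusing (Schroff et al., 2015; Faghri et al., 2018; Robinson et al., 2021a).

Anonymous (2026) proposed an explanation. In a sparse coding model with common frequency $\epsilon_c$ and rare frequency $\epsilon_r$, suppose a fraction $\rho$ of the negatives copies the common features of the anchor. The learning rate of those features drops to $(1-\rho)\epsilon_c$, so learning is balanced when $\rho=1-\Theta(\epsilon_r/\epsilon_c)$. That work assumes such negatives are available. Its result on threshold-based selection also assumes the balance condition (Theorem E.2 there). It thus leaves open whether a miner can find these negatives, and whether it reaches the balance by itself.

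We answer both questions for a whole spectrum of frequencies. The pool is a random codebook of rate $\log N$, and a mined negative is a lossy description of the anchor. Sharing a feature of frequency $\epsilon$ costs about $\log(1/\epsilon)$ nats. We show that training allocates this budget by reverse water-filling, as an optimal lossy code does. Our **contributions** are as follows.

**First, we prove a limit for all convex contrastive losses.** Features below the water level are absent from every neuron of every minimizer. The inequality behind this is non-asymptotic and holds for arbitrary selection rules, including rules that see the latent features.

**Second, we show that hardest-negative mining attains the limit and balances itself.** It equalizes the learning rates and the weights of the features above the water level. The sigmoid loss on all negatives does strictly worse. Under a Zipf law with exponent $\alpha<1$, it needs $N^{1/\alpha-o(1)}$ negatives to match a miner with $N$.

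**Third, we determine how far mining can be pushed.** Once the water level falls below twice the weight decay, the network collapses to zero. Masking the anchor lowers the water level without enlarging the pool.

### 1.1 Related Work

**Hard Negative Sampling in Contrastive Learning:** Faghri et al. (2018) observed that the hardest negative can outperform a sum over negatives, and Schroff et al. (2015) reported that it can cause collapse. Robinson et al. (2021a) and Jiang et al. (2023) analyze optimal embeddings under hard sampling in latent class models. Lo (2026) bounds the reward for attribute binding by the rate at which negatives test it. The closest work is Anonymous (2026), from which we take the form of the data and neurons and the idea of an effective learning rate.

**Feature Suppression and the Number of Negatives:** Chen et al. (2021) and Robinson et al. (2021b) show that some shared features can suppress others. Xue et al. (2023) explain suppression through simplicity bias. The $\log N$ ceiling on estimates of mutual information is well known (van den Oord et al., 2018; McAllester & Stratos, 2020). It limits the value of an estimator and does not say which features are learned.

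**Feature Learning Paradigm:** Wen & Li (2021) and Liao et al. (2026) study sparse coding data with random negatives. Tian (2022) and Nakada et al. (2023) relate linear contrastive learning to spectral decompositions of weighted covariances. Our proofs borrow the convex view of wide networks (Bach, 2017), reverse water-filling and random codebooks (Cover & Thomas, 2006; Dembo & Kontoyiannis, 2002), channel simulation by rejection sampling (Harsha et al., 2010), the Efron–Stein (1981) decomposition, and the link between factored gradient descent and multiplicative updates (Amid & Warmuth, 2020).

## 2 Problem Formulation and Algorithm

**Model Architecture.** Images $x$ and captions $y$ are vectors in $\mathbb R^{d_1}$. We omit the attention layer of Anonymous (2026) and keep its two-sided ReLU, rescaled:
$$\varphi_b(u)=\tfrac12\big[\mathrm{ReLU}(u-b)-\mathrm{ReLU}(-u-b)\big],\qquad b\in[-\infty,\infty].$$
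Each $\varphi_b$ is odd and $1$-Lipschitz, with limits $\varphi_{-\infty}(u)=u$ and $\varphi_\infty=0$. A network is a finite measure $\nu$ on pairs of neurons. Its score, its weight on coordinate $j$, and its total weight are
$$s(x,y)=\int\varphi_b(w\cdot x)\,\varphi_{b'}(v\cdot y)\,d\nu,\qquad \mathcal E_j=\tfrac12\int(w_j^2+v_j^2)\,d\nu,\qquad \mathcal E=\sum_j\mathcal E_j .$$
A sum of unit point masses gives the inner product of two finite-width encoders. A network is *linear* if $b=b'=-\infty$ throughout. Our results on minimizers hold both over all networks and over linear networks.

**Contrastive Learning Framework.** Let $(x,y^0)$ be a positive pair, let $y^1,\dots,y^N$ be independent captions, and put $s_i=s(x,y^i)$. We minimize over $\nu$ and an offset $\beta\in\mathbb R$ the objective
$$\mathcal L=\mathbb E\,\Phi(s_0-\beta,\dots,s_N-\beta)+\lambda\mathcal E,\qquad \lambda>0. \tag{1}$$
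A *convex contrastive loss* is a convex $\Phi\ge0$ whose subgradients all have the form $(-\omega_0,\omega_1,\dots,\omega_N)$ with $\omega_i\in[0,1]$. Examples include InfoNCE, the triplet loss with the hardest negative, and sigmoid losses on the top few negatives. A fixed temperature can be absorbed into $\lambda$.

**Hard Negative Mining.** With $\ell(u)=\log(1+e^u)$, the sigmoid loss of Zhai et al. (2023) and its mined version are
$$\Phi_{\rm all}(u)=\ell(-u_0)+\sum_{i=1}^N\ell(u_i),\qquad \Phi_{\rm hard}(u)=\ell(-u_0)+\ell\Big(\max_{1\le i\le N}u_i\Big).$$
Both have minimizers. By homogeneity we may place $\nu$ on the compact set $\{\|w\|^2+\|v\|^2=2\}\times[-\infty,\infty]^2$. Its mass and $\beta$ are bounded on sublevel sets, so weak compactness and Fatou's lemma apply.

## 3 Main Theoretical Results

### 3.1 Key Insights of the Findings

**(K1) Selection has a budget.** Lowering the learning rate of feature $j$ from $\epsilon_j$ to $r_j$ costs about $(\epsilon_j-r_j)\log(1/\epsilon_j)$ nats, and the pool supplies $\log N$. If the common features cannot all be slowed to the rate of a rare feature, weight decay removes the rare feature (Theorem 3.1).

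**(K2) The hardest negative spends the budget optimally.** A miner prefers negatives that share heavily weighted features, which slows those features down. The only optimal response of the network is to level its weights (Theorem 3.2). The loss on all negatives saturates before using the whole budget (Theorem 3.4).

**(K3) Excessive mining removes everything at once.** The learned features have nearly the same learning rate, so they fail together when that rate no longer exceeds the decay (Theorem 3.3).

### 3.2 Assumptions

**Assumption 3.1 (Sparse Coding Model).** *The latent vector $z\in\{0,\pm1\}^d$ has independent coordinates with $\Pr(z_j=1)=\Pr(z_j=-1)=\epsilon_j/2$, where $\frac12\ge\epsilon_1\ge\dots\ge\epsilon_d>0$. A positive pair is*
$$x=M^V(m\odot z)+\xi,\qquad y=M^Lz+\xi' .$$
*The unknown dictionaries $M^V,M^L\in\mathbb R^{d_1\times d}$ have orthonormal columns. The mask $m$ has i.i.d. Bernoulli$(q)$ entries with $0<q\le1$, and $\xi,\xi'\sim\mathcal N(0,\sigma^2I)$. The vectors $z,m,\xi,\xi'$ are independent.*

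This assumption is in force throughout, and $q=1$ means no masking. By rotation invariance, we take both dictionaries to be the first $d$ coordinate vectors. We set $\epsilon_j=0$ for the noise directions $j>d$.

Besides $\mathcal E_j$, we measure whether the score uses feature $j$. Let $y^{(j)}$ be the true caption with $z_j$ redrawn, and define the *sensitivity*
$$\Delta_j=\frac{\mathbb E\,[s(x,y^0)-s(x,y^{(j)})]}{q\epsilon_j},$$
with $\Delta_j=0$ for $j>d$. This is the normalized score gap between a caption and a one-feature foil.

For a level $D\in(0,1/e]$, put $t_j=\log(1/\epsilon_j)$ and
$$R(D)=q\sum_{j\le d}(\epsilon_j-D)_+\,t_j,\qquad k=\#\{j:\epsilon_j>D\},$$
$$n=q\sum_{j\le k}\epsilon_j,\qquad n_0=qDk,\qquad B=\log(1/D).$$
Thus $n$ is the expected number of features above the level in an image. Our noise condition is
$$12\,\sigma^2B^2\le\min\{q,\sqrt{qD}\}. \tag{2}$$
It does not restrict the total noise energy $d_1\sigma^2$.

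**Assumption 3.2 (Many Active Features).** *We consider a sequence of instances with $d\to\infty$. The water level $D$ solves $R(D)=\log N$ and satisfies (2). With $\Lambda=1+\log(\epsilon_1/D)+\log_+(qD/\lambda)$:*

*(i) $n=o(n_0B)$ and $n\Lambda=o(n_0^2)$.*

*(ii) $\chi(\tau):=\limsup_d\,k^{-1}\#\{j:|\epsilon_j-D|\le\tau D\}$ tends to $0$ as $\tau\to0$.*

**Remark 1.** In the examples of Section 4, $n_0\asymp n$. Part (i) then says that $D\to0$ and $n\gg\Lambda$, which allows $\lambda$ as small as $qDe^{-o(n)}$. Part (ii) excludes a constant fraction of features sitting at the threshold. Since $n\ge n_0$, part (i) implies $B\to\infty$, $k\ge n_0\to\infty$ and $\Lambda=o(n_0)$.

### 3.3 Formal Theoretical Results

#### 3.3.1 Contrastive Learning with an Arbitrary Loss

Call random variables $\omega_0,\dots,\omega_N\in[0,1]$ *balanced weights* if $\mathbb E\omega_0=\sum_{i\ge1}\mathbb E\omega_i=:\bar\omega>0$. They may depend on the data and the latent variables in any way. The *effective learning rate* of feature $j$ is
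$$r_j=\frac1{q\bar\omega}\,\mathbb E\Big[\omega_0x_jy^0_j-\sum_{i\ge1}\omega_ix_jy^i_j\Big].$$
Constant weights give $r_j=\epsilon_j$.

**Theorem 3.1 (Limit for Every Loss).** *Let $N\ge1$, let $D\in(0,1/e]$ satisfy (2), and put $\mathrm{Err}(\kappa)=2n+2\kappa+2B\sqrt{n\kappa}$.*

*(a) All balanced weights satisfy*
$$q\sum_{j\le k}(\epsilon_j-r_j)\,t_j\le\log N+\mathrm{Err}\big(\log(1/\bar\omega)\big). \tag{3}$$

*(b) Suppose $R(D)>\log N+\mathrm{Err}(\log_+(qD/\lambda))$. Then for every convex contrastive loss, every minimizer of (1) has $\mathcal E_j=0$ whenever $\epsilon_j\le D$.*

*(c) Under Assumption 3.2, for every convex contrastive loss, every minimizer has $\mathcal E_j=0$ whenever $\epsilon_j\le(1-o(1))D$. In particular, it uses at most $(1+o(1))k$ features.*

**Remark 2.** Part (a) needs neither convexity nor optimality. It applies to thresholded and semi-hard selection at any point of training where the weights are balanced.

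#### 3.3.2 Contrastive Learning with the Hardest Negative

**Theorem 3.2 (Water-Filling Law).** *Suppose Assumption 3.2 holds and $\limsup\lambda/(qD)<1/2$. For large $d$, every minimizer for $\Phi_{\rm hard}$ has $\mathcal E>0$, and*
$$\sum_j\Big|\frac{\mathcal E_j}{\mathcal E}-\frac{\mathbf 1\{j\le k\}}{k}\Big|\to0,\qquad \sum_j\Big|\frac{\Delta_j}{\mathcal E}-\frac{\mathbf 1\{j\le k\}}{k}\Big|\to0 .$$
*Moreover, its gradient weights (Lemma B.1) satisfy $r_j=(1+o(1))D$ for all but $o(k)$ of the features $j\le k$.*

**Remark 3.** Write $r_j=(1-\rho_j)\epsilon_j$. The theorem gives $1-\rho_j\sim D/\epsilon_j$. This is the balance condition of Anonymous (2026), now obtained as a conclusion and for all frequencies at once. Since $R$ is proportional to $q$, keep rate $q$ with pool size $N$ has the same water level as no masking with pool size $N^{1/q}$. Masking, which Li et al. (2023) use to save computation, therefore also changes which features are learned.

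#### 3.3.3 Contrastive Learning with Excessive Mining

**Theorem 3.3 (Collapse).** *Suppose Assumption 3.2 holds and $\liminf\lambda/(qD)>1/2$. For large $d$, every minimizer for $\Phi_{\rm hard}$ has $\mathcal E=0$. The same holds for every larger pool.*

**Remark 4.** The useful range of pool sizes ends at $\log N\approx R(2\lambda/q)$. On neither side of this point do rare features replace common ones. This differs from the reversal that Anonymous (2026) describes for prescribed negatives.

#### 3.3.4 Contrastive Learning with All Negatives

**Theorem 3.4 (Mining Is Strictly Better).** *Suppose Assumption 3.2 holds and $\lambda=o(qD)$. Fix $\gamma\in(0,1)$ and let*
$$N\le N'\le N\cdot D^{-(1-\gamma)n_0}.$$
*Every minimizer for $\Phi_{\rm all}$ with $N'$ negatives has $\mathcal E_j=0$ whenever $\epsilon_j\le(1-o(1))D$.*

**Remark 5.** Here $D$ is the level reached by mining from only $N$ candidates. The standard loss does not get below it even with a pool that is larger by a factor exponential in $n_0$.

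#### 3.3.5 Training Dynamics

Consider the linear network $s(x,y)=\langle Wx,Vy\rangle$ of width at least $2d_1$. Put $\Gamma=\lambda+2(1+\sigma)\big(1+\sigma\sqrt{2\log(2N)}\big)$.

**Theorem 3.5 (Convergence).** *Initialize the $2d_1$ columns of $[W\;V]$ to be orthogonal with a common nonzero norm. Run gradient descent on (1) in $(W,V,\beta)$ with $\Phi_{\rm hard}$, breaking ties by index. Suppose the step sizes satisfy $0<\eta_t\le\lambda/(2\Gamma^2)$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then the iterates converge to a global minimizer over linear networks. Hence Theorems 3.1–3.3 describe their limit.*

## 4 Worked Examples

In both examples, $L\to\infty$ and $L=d^{o(1)}$. We take $\sigma^2=O(\sqrt{\log d}/d)$, the noise level of Anonymous (2026), so (2) holds.

**Common and rare features.** Fix $c_1>c_2>c_0>0$. Give half of the features frequency $2c_1L/d$ and the other half frequency $2c_2L/d$. Let $q=1$, $\lambda=c_0L/d$ and $N=\lceil d^{cL}\rceil$. Then $R(2c_2L/d)\sim(c_1-c_2)L\log d$. For $c_1-c_2<c<c_1+c_2$, the water level is $D\sim(c_1+c_2-c)L/d$ and Assumption 3.2 holds. Theorems 3.1(b), 3.2 and 3.3 give three phases.

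| Pool exponent | Outcome |
|---|---|
| $c<c_1-c_2$ | Every convex contrastive loss gives all rare features zero weight. |
| $c_1-c_2<c<c_1+c_2-2c_0$ | Mining gives rare and common features asymptotically equal weight. |
| $c>c_1+c_2-2c_0$ | Mining returns the zero network. |

At the sparsity $L=\log\log d$ used by Anonymous (2026), no pool of polynomial size suffices to learn the rare features in this setting.

**Zipf features.** Fix $\alpha,\gamma\in(0,1)$ and let $\epsilon_j=(1-\alpha)Ld^{\alpha-1}j^{-\alpha}$, so a caption has about $L$ features. Suppose
$$d^{-O(1)}\le\lambda=o(qL/d),\qquad \log^2d\ll\log N\le(1-\gamma)\alpha qL\log d .$$
Comparing sums with integrals gives $n\sim qL(k/d)^{1-\alpha}$, $n_0\sim(1-\alpha)n$, $B\sim\log d$ and $R(D)\sim\alpha nB$. Also $\Lambda=O(\log d)$ and $\chi(\tau)=O(\tau)$, so Assumption 3.2 holds. Mining therefore learns
$$k\sim d\left(\frac{\log N}{\alpha\,qL\log d}\right)^{1/(1-\alpha)}$$
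features, and no convex contrastive loss learns asymptotically more.

Here $n_0B\sim\frac{1-\alpha}{\alpha}\log N$. Apply Theorem 3.4 to the pool sizes $\lceil N^{\alpha+\tau}\rceil$ and $N$, and let $\tau\to0$. It shows that $\Phi_{\rm all}$ with $N$ negatives uses at most $(\alpha^{1/(1-\alpha)}+o(1))k$ features. This fraction is below $1/e$.

Without masking, learning a constant fraction of the features requires $\log N=\Omega(L\log d)$ for every loss. If $L\ge\log^2d$, then keep rate $q=\log^2d/L$ reduces the requirement for mining to $\log N=O(\log^3d)$.

## 5 Conclusion

In the sparse coding model, one rate–distortion equation determines which features can be learned from $N$ negatives, and the simplest mining rule attains it. Our results concern the population objective, independent features and encoders without attention. For ReLU networks we characterize global minimizers, while convergence is proved only for linear networks. Correlated features and the dynamics of non-convex threshold rules remain open.

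## References

E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

Anonymous. Theoretical analysis of multimodal contrastive learning: When and how hard negatives help. Submission to ICLR 2027, 2026.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

T. Chen, C. Luo, and L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 2002.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

F. Faghri, D. Fleet, J. Kiros, and S. Fidler. VSE++: Improving visual-semantic embeddings with hard negatives. *BMVC*, 2018.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

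R. Jiang et al. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.

Y. Li, H. Fan, R. Hu, C. Feichtenhofer, and K. He. Scaling language-image pre-training via masking. *CVPR*, 2023.

H. Liao, Y. Zhou, S. Zhang, M. Wang, and S. Zhang. Theoretical analysis of contrastive learning under imbalanced data: From training dynamics to a pruning solution. *ICLR*, 2026.

K. I. Lo. The limits of binding in dual encoders. arXiv:2608.15971, 2026.

D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS*, 2023.

J. Robinson, C.-Y. Chuang, S. Sra, and S. Jegelka. Contrastive learning with hard negative samples. *ICLR*, 2021a.

J. Robinson et al. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021b.

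R. T. Rockafellar and R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

F. Schroff, D. Kalenichenko, and J. Philbin. FaceNet: A unified embedding for face recognition and clustering. *CVPR*, 2015.

Y. Tian. Understanding deep contrastive learning via coordinate-wise optimization. *NeurIPS*, 2022.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Z. Wen and Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*, 2021.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.

X. Zhai, B. Mustafa, A. Kolesnikov, and L. Beyer. Sigmoid loss for language image pre-training. *ICCV*, 2023.

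## A Overview of the Appendix and Proof Sketch

Appendix B proves the shared lemmas. Each minimizer has a level $\widehat D$, and averaging out any feature below that level would improve the objective. Appendix C bounds $\widehat D$ from below by testing optimality against one explicit linear score.

For the upper bound, we build an ideal negative that shares each feature with a chosen probability. We then find such a negative in the pool by rejection sampling. The hardest negative scores at least as high. In Appendix D, we direct this ideal negative at the largest weights, which forces the weights to be equal. Appendices E and F treat the loss on all negatives and gradient descent.

## B Notations and Lemmas

**Notations.** Write
$$T=n_0B,\qquad H=q\sum_{j\le k}\epsilon_jt_j,\qquad s^\circ(x,y)=\sum_{j\le k}t_jx_jy_j,\qquad \mathrm{Mar}_N(s)=\mathbb Es_0-\mathbb E\max_{1\le i\le N}s_i .$$
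The score $x_jy_j$ is a linear network of total weight $1$.

Let $s^{\setminus j}$ be $s$ averaged over independent redraws of $x_j$ and $y_j$ from their marginals. For a symmetric random variable $\zeta$, the definition of $\varphi_b$ gives $\mathbb E\varphi_b(u+\zeta)=\mathbb E\varphi_{b+\zeta}(u)$. So $s^{\setminus j}$ is the network obtained by setting $w_j=v_j=0$ and randomizing the biases. Its total weight is $\mathcal E-\mathcal E_j$, and it is linear if $s$ is.

**Lemma B.1 (Optimality conditions).** *At a minimizer $(s,\beta)$ there is a random subgradient $(-\omega_0,\omega_1,\dots,\omega_N)$ of $\Phi$ at $(s_i-\beta)_i$ with the following properties. We have $\mathbb E\omega_0=\sum_{i\ge1}\mathbb E\omega_i=:\bar\omega$. The functional $G(f)=\mathbb E[\omega_0f(x,y^0)-\sum_{i\ge1}\omega_if(x,y^i)]$ satisfies, for all $j$,*
$$G(s)=\lambda\mathcal E,\qquad G(s^{\setminus j})\le\lambda(\mathcal E-\mathcal E_j),\qquad G(x_jy_j)\le\lambda .$$

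*Proof.* Restrict (1) to nonnegative combinations of the finitely many networks $s$, $s^{\setminus j}$ and $x_jy_j$. The total weight is linear in the coefficients, so this is a finite-dimensional convex problem in the coefficients and $\beta$. It is minimized with coefficient $1$ on $s$ and $0$ elsewhere.

For a convex integrand with everywhere finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Rockafellar & Wets, 1982). This applies because $\Phi$ is Lipschitz and $|s(x,y)|\le\mathcal E\|x\|\|y\|$. The claims are now the KKT conditions. □

Define the *level of the minimizer* as $\widehat D=\lambda/(q\bar\omega)$, with $\widehat D=\infty$ if $\bar\omega=0$. When $\bar\omega>0$, the last inequality of Lemma B.1 says $r_j\le\widehat D$.

**Lemma B.2 (Exact pruning).** *If $\epsilon_j<\widehat D$, then $\mathcal E_j=0$.*

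*Proof.* Let $S=(s_0,\dots,s_N)$. Let $\bar S$ be its conditional mean given all coordinates other than $j$ of $x,y^0,\dots,y^N$. For $i\ge1$, independence gives $\bar S_i=s^{\setminus j}(x,y^i)$.

The difference $\bar S_0-s^{\setminus j}(x,y^0)$ is the $\nu$-integral of the conditional covariance of $\varphi_b(w\cdot x)$ and $\varphi_{b'}(v\cdot y^0)$. Given also $z_j$, these two factors are independent. Their means are $q|w_j|$-Lipschitz and $|v_j|$-Lipschitz in $z_j$, respectively. By Cauchy–Schwarz the covariance is at most $q\epsilon_j|w_jv_j|$. Hence $\bar S_0-s^{\setminus j}(x,y^0)\le q\epsilon_j\mathcal E_j$.

Let $g$ be the subgradient from Lemma B.1. Convexity and Jensen's inequality give
$$\mathbb E\langle g,S-\bar S\rangle\ge\mathbb E[\Phi(S-\beta)-\Phi(\bar S-\beta)]\ge0 .$$
Therefore
$$\lambda\mathcal E_j\le G(s)-G(s^{\setminus j})=-\mathbb E\langle g,S-\bar S\rangle+\mathbb E\big[\omega_0(\bar S_0-s^{\setminus j}(x,y^0))\big]\le\bar\omega q\epsilon_j\mathcal E_j .$$
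Since $\bar\omega q\epsilon_j<\lambda$, this forces $\mathcal E_j=0$. □

**Lemma B.3 (Moments of the test score).** *Under (2), for $0\le\theta\le1$,*
$$\log\mathbb Ee^{s^\circ(x,y^1)}\le2n,\qquad \log\mathbb Ee^{-\theta s^\circ(x,y^0)}\le-\theta H+\theta^2B^2n .$$

*Proof.* For independent standard Gaussians $g,g'$ and $|c|\le\frac12$,
$$\mathbb Ee^{\mu g+\mu'g'+cgg'}=(1-c^2)^{-1/2}\exp\frac{\mu^2+\mu'^2+2c\mu\mu'}{2(1-c^2)}\le e^{c^2+\mu^2+\mu'^2}.$$
Fix $j\le k$, and let $a,a'\in\{0,\pm1\}$ be the noiseless parts of $x_j,y_j$. We have $B\ge1$ and $B^2\sigma^2\le1/12$. So for $|u|\le B$,
$$\mathbb E[e^{ux_jy_j}\mid a,a']\le e^{u^2\sigma^4}e^{uaa'}\big(1+2u^2\sigma^2(a^2+a'^2)\big).$$

For a negative pair, take $u=t_j\le B$. Then $\mathbb Ee^{uaa'}=1+q\epsilon_j^2(\cosh t_j-1)\le1+q\epsilon_j/2$, and $\mathbb E[e^{uaa'}(a^2+a'^2)]\le3\epsilon_j$. By (2) and $D<\epsilon_j$, the log moment is at most
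$$B^2\sigma^4+q\epsilon_j/2+6B^2\sigma^2\epsilon_j\le2q\epsilon_j .$$

For a positive pair, $aa'$ is Bernoulli$(q\epsilon_j)$. With $u=-\theta t_j$, the log moment is at most
$$-\theta q\epsilon_jt_j+\theta^2B^2\big(q\epsilon_j/2+4\sigma^2\epsilon_j+\sigma^4\big)\le-\theta q\epsilon_jt_j+\theta^2B^2q\epsilon_j .$$
Sum over the independent coordinates. □

**Lemma B.4 (Margin against the hardest negative).** *There is an absolute constant $C$ with the following property. Let $A\subseteq\{j:\epsilon_j\ge D/2\}$, $n_A=q\sum_{j\in A}\epsilon_j$ and $h\ge1$. Let $\delta_j\in[0,\epsilon_j]$, with $\delta_j=\epsilon_j$ outside $A$, and put $I(\delta)=q\sum_{j\in A}(\epsilon_j-\delta_j)t_j$. If*
$$\log N\ge I(\delta)+C\big(n_A+B\sqrt{n_Ah}+Bh\big),$$
*then every network satisfies*
$$\mathrm{Mar}_N(s)\le\frac q2\sum_j\delta_j(\mathcal E_j+\Delta_j)+2q\epsilon_1e^{-h}\mathcal E .$$
*Every network also satisfies $|\Delta_j|\le\mathcal E_j$.*

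*Proof.* Put $\rho_j=1-\delta_j/\epsilon_j$ on $A$ and $\rho_j=0$ elsewhere. Given $(m,z)$, define $z'$ independently across coordinates. With probability $m_j\rho_j$ set $z'_j=z_j$, and otherwise draw $z'_j$ afresh. The ideal negative $y'$ is $z'$ plus fresh noise.

*Step 1: the gap to the ideal negative.* Fix a neuron pair and the mask, and call $j$ visible if $m_j=1$. Let $f(z)$ and $g(z)$ be the conditional means of $\varphi_b(w\cdot x)$ and $\varphi_{b'}(v\cdot y^0)$ given the visible coordinates of $z$. Averaging over symmetric noise preserves oddness and the Lipschitz constant. So $f$ and $g$ are odd $1$-Lipschitz functions of $w\cdot(m\odot z)$ and $v\cdot(m\odot z)$, respectively.

Let $\Pi_j$ be the identity minus the operator that averages over $z_j$. These are commuting orthogonal projections in $L^2$, and
$$\langle f,\Pi_jf\rangle\le m_j\epsilon_jw_j^2,\qquad \langle g,\Pi_jg\rangle\le m_j\epsilon_jv_j^2,\qquad \int\mathbb E_m\langle f,\Pi_jg\rangle\,d\nu=q\epsilon_j\Delta_j .$$
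Cauchy–Schwarz gives $|\Delta_j|\le\mathcal E_j$.

On functions of the visible coordinates, the transition from $z$ to $z'$ is $K=\prod_j(\mathrm{Id}-(1-\rho_j)\Pi_j)$. Simultaneous diagonalization gives $0\preceq\mathrm{Id}-K\preceq\sum_j(1-\rho_j)\Pi_j$. Hence
$$\langle f,(\mathrm{Id}-K)g\rangle\le\tfrac14\langle f+g,(\mathrm{Id}-K)(f+g)\rangle\le\tfrac14\sum_j(1-\rho_j)\langle f+g,\Pi_j(f+g)\rangle .$$
Averaging over the mask and integrating over neurons gives
$$\mathbb Es_0-\mathbb Es(x,y')\le\frac q2\sum_j\delta_j(\mathcal E_j+\Delta_j). \tag{4}$$

*Step 2: its likelihood ratio.* Let $P=\prod_j P_j$ be the law of $z$. Given $(m,z)$, the density of $z'$ with respect to $P$ is
$$Q(z')=\prod_{j\in A:\,m_j=1}\Big(1-\rho_j+\rho_j\frac{\mathbf 1\{z'_j=z_j\}}{P_j(z_j)}\Big)\le e^Y,$$
where $Y=\sum_{j\in A}Y_j$ and $Y_j=m_j\big[2\epsilon_j+\log(2/\epsilon_j)\mathbf 1\{z'_j=z_j\ne0\}\big]$.

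Under the joint law of $(m,z,z')$, the $Y_j$ are independent and satisfy
$$0\le Y_j\le4B,\qquad \mathbb EY_j\le q(\epsilon_j-\delta_j)t_j+4q\epsilon_j,\qquad \mathbb EY_j^2\le24B^2q\epsilon_j .$$
By Bernstein's inequality, $\Pr(Y>Y_*-4B)\le e^{-h}$ for $Y_*=I(\delta)+C_0(n_A+B\sqrt{n_Ah}+Bh)$ and an absolute constant $C_0$. Let $\mathcal G=\{Y\le Y_*\}$. One coordinate contributes at most $4B$ to $Y$, so
$$\Pr(\mathcal G^c\mid m_j,z_j,z'_j)\le e^{-h}\quad\text{for every }j. \tag{5}$$
Taking $C=C_0+1$ ensures $N-1\ge he^{Y_*}$.

*Step 3: finding it in the pool.* Condition on $(m,z)$ and let $p=\Pr(\mathcal G\mid m,z)$. Mark each candidate $i<N$ independently with probability $e^{-Y_*}Q\mathbf 1_{\mathcal G}$, evaluated at its latent vector. If $p=0$, no candidate is marked. Otherwise the latent vector of the first marked candidate has the sub-probability law $c(p)\,Q\mathbf 1_{\mathcal G}\,dP$, where
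$$c(p)=\frac{1-(1-pe^{-Y_*})^{N-1}}{p}\ge c(1)\ge1-e^{-h}.$$
The first inequality holds because the numerator is concave and vanishes at $p=0$.

Select the first marked candidate with probability $c(1)/c(p)$. In every other case select candidate $N$. The rule inspects neither the noise nor $y^N$, and $\mathbb E[s(x,y^N)\mid x]=0$ by oddness. The maximum score is at least the selected score, so
$$\mathbb E\max_{i\ge1}s_i\ge c(1)\,\mathbb E[s(x,y')\mathbf 1_{\mathcal G}]=\mathbb Es(x,y')-\mathbb E[\pi\,s(x,y')], \tag{6}$$
where $0\le\pi:=1-c(1)\mathbf 1_{\mathcal G}\le e^{-h}+\mathbf 1_{\mathcal G^c}$.

*Step 4: the error.* The variable $\pi$ depends only on the mask and the visible coordinates of $z,z'$. One neuron pair therefore contributes
$$\mathbb E[\pi f(z)g(z')]\le\tfrac12\mathbb E\big[\pi\,(w\cdot(m\odot z))^2+\pi\,(v\cdot(m\odot z'))^2\big].$$
Flipping the signs of $z_j$ and $z_j'$ together preserves the joint law and $\pi$, so all cross terms vanish. By (5), both $\mathbb E[\pi m_jz_j^2]$ and $\mathbb E[\pi m_jz_j'^2]$ are at most $2e^{-h}q\epsilon_j$. Thus $\mathbb E[\pi s(x,y')]\le2q\epsilon_1e^{-h}\mathcal E$. Combine this with (4) and (6). □

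**Lemma B.5 (Asymptotic form).** *Under Assumption 3.2 the following hold, uniformly over sets and networks.*

*(a) For $S\subseteq[k]$, $\sum_{j\in S}t_j=|S|B-o(kB)$.*

*(b) Let $A=\{j:\epsilon_j>(1-\gamma_d)D\}$ with $0\le\gamma_d\to0$, and let $\delta$ be as in Lemma B.4. If $I(\delta)\le\log N-cT$ for a fixed $c>0$, then*
$$\mathrm{Mar}_N(s)\le\frac q2\sum_j\delta_j(\mathcal E_j+\Delta_j)+o(qD)\,\mathcal E .$$

*(c) $\mathrm{Mar}_N(s)\le(1+o(1))qD\mathcal E$.*

*Proof.* (a) The terms $B-t_j=\log(\epsilon_j/D)$ are positive for $j\le k$. By Jensen's inequality their sum is at most $k\log(n/n_0)=o(kB)$.

(b) We have $|A|=(1+o(1))k$, so $n_A=n+o(n_0)$. Choose $h$ with $h/\Lambda\to\infty$ so slowly that $nh=o(n_0^2)$. Then $n_A+B\sqrt{n_Ah}+Bh=o(T)$ and $\epsilon_1e^{-h}=o(D)$. Apply Lemma B.4.

(c) Since $R(D)=\log N$, every $\delta$ as in (b) satisfies
$$I(\delta)-\log N=q\sum_{j\le d}\big(\min\{\epsilon_j,D\}-\delta_j\big)t_j. \tag{7}$$
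Take $\delta_j=\min\{\epsilon_j,(1+\tau)D\}$ for a small fixed $\tau>0$. By (a), the right side of (7) is at most $-\tau(1-\chi(\tau)-o(1))T$. Apply (b), use $|\Delta_j|\le\mathcal E_j$, and let $\tau\to0$. □

## C Proof of Theorem 3.1

Suppose $\omega_i\in[0,1]$ and $\sum_i\mathbb E\omega_i=\bar\omega$, where $i$ ranges over any finite set. For random variables $U_i$, Jensen's inequality gives
$$\frac1{\bar\omega}\sum_i\mathbb E[\omega_iU_i]\le\log\Big(\frac1{\bar\omega}\sum_i\mathbb Ee^{U_i}\Big).$$
Put $\kappa=\log(1/\bar\omega)$. Apply this to the negatives with $U_i=s^\circ_i$, and to the positive with $U_0=-\theta s_0^\circ$. Lemma B.3 gives
$$\frac1{\bar\omega}\sum_{i\ge1}\mathbb E[\omega_is_i^\circ]\le\log N+\kappa+2n,\qquad \frac1{\bar\omega}\mathbb E[\omega_0s^\circ_0]\ge H-\theta B^2n-\frac\kappa\theta .$$
The infimum of $\theta B^2n+\kappa/\theta$ over $0<\theta\le1$ is at most $2B\sqrt{n\kappa}+\kappa$. The second left-hand side minus the first equals $q\sum_{j\le k}r_jt_j$. This proves (a).

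Now consider a minimizer with $\widehat D\le D$. Then $\kappa\le\log_+(qD/\lambda)$ and $r_j\le\widehat D$, so (3) yields
$$R(D)+q(D-\widehat D)\sum_{j\le k}t_j\le\log N+\mathrm{Err}\big(\log_+(qD/\lambda)\big).$$
Under the hypothesis of (b) this is impossible. Hence $\widehat D>D$, and Lemma B.2 proves (b).

Under Assumption 3.2, $R(D)=\log N$, the error is $o(T)$, and $qD\sum_{j\le k}t_j\sim T$. So every minimizer satisfies
$$\widehat D\ge(1-o(1))D. \tag{8}$$
Lemma B.2 and Assumption 3.2(ii) give (c). □

## D Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* For $\Phi_{\rm hard}$, $\omega_0=\ell'(\beta-s_0)$. The negative weights are supported on the maximizers and sum to $\ell'(\max_{i\ge1}s_i-\beta)$.

If $\mathcal E=0$, balance forces $\beta=0$ and $\bar\omega=1/2$. Then $\widehat D=2\lambda/q$, which contradicts (8). So $\mathcal E>0$.

Since $\ell'$ is increasing, Chebyshev's association inequality gives $G(s)\le\bar\omega\,\mathrm{Mar}_N(s)$. As $G(s)=\lambda\mathcal E$,
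$$q\widehat D\,\mathcal E\le\mathrm{Mar}_N(s). \tag{9}$$
Together with (8) and Lemma B.5(c), this gives $\widehat D\sim D$.

*Equal weights.* By Theorem 3.1(c), all weight lies on a set $A=\{j:\epsilon_j>(1-\gamma_d)D\}$ with $0\le\gamma_d\to0$. This set has size $(1+o(1))k$. Fix $\iota>0$, then a small $\tau>0$, and put $\tau'=(1+\iota)\tau$. Let $F\subset A$ consist of the $\lfloor\tau k\rfloor$ features with the largest $\mathcal E_j$. Set
$$\delta_j=0\ \ (j\in F),\qquad \delta_j=\min\{\epsilon_j,(1+\tau')D\}\ \ (j\notin F).$$
In the sum in (7), each $j\in F$ contributes at most $DB$, and every other term is nonpositive. Those with $j\notin F$ and $\epsilon_j\ge(1+\tau')D$ equal $-\tau'Dt_j$. By Lemma B.5(a),
$$I(\delta)-\log N\le\big[\tau-\tau'(1-\tau-\chi(\tau'))+o(1)\big]T .$$
The bracket has a negative limit once $\tau$ is small in terms of $\iota$. Lemma B.5(b), (8) and (9) then give
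$$\sum_{j\notin F}\frac{\mathcal E_j+\Delta_j}2\ge(1-\tau'-o(1))\,\mathcal E .$$
Since $0\le(\mathcal E_j+\Delta_j)/2\le\mathcal E_j$, it follows that
$$\sum_{j\in F}\mathcal E_j\le(\tau'+o(1))\mathcal E,\qquad \sum_j|\mathcal E_j-\Delta_j|\le(2\tau'+o(1))\mathcal E. \tag{10}$$
Each weight outside $F$ is at most the average weight in $F$, hence at most $(1+\iota+o(1))\mathcal E/k$. As $|A\setminus[k]|=o(k)$,
$$\sum_j\Big(\frac{\mathcal E_j}{\mathcal E}-\frac{\mathbf 1\{j\le k\}}k\Big)_+\le\tau'+\iota+o(1).$$
Both vectors are probability vectors, so their $\ell_1$ distance is twice this sum. Let $d\to\infty$, then $\tau\to0$, then $\iota\to0$. This proves the first limit, and (10) gives the second.

*Equal learning rates.* Since $\widehat D\sim D$, we have $\log(1/\bar\omega)\le\Lambda$ for large $d$. So (3) gives $\sum_{j\le k}(\widehat D-r_j)t_j=o(DkB)$. Every term is nonnegative, and $t_j\ge B/2$ for all but $o(k)$ indices by Lemma B.5(a). Markov's inequality finishes the proof. □

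*Proof of Theorem 3.3.* The tangent bound $\ell(u)\ge\log2+u/2$ and Lemma B.5(c) give
$$\mathcal L\ge2\log2-\tfrac12\mathrm{Mar}_N(s)+\lambda\mathcal E\ge2\log2+\big(\lambda-(\tfrac12+o(1))qD\big)\mathcal E .$$
The zero network attains $2\log2$, so every minimizer has $\mathcal E=0$. The same bound holds for larger pools because $\mathrm{Mar}_N(s)$ is nonincreasing in $N$. □

## E Proof of Theorem 3.4

Write $\log N'=\log N+\varrho T$, where $0\le\varrho\le1-\gamma$. Fix $0<\tau<\gamma$. Let $(s,\beta)$ be a minimizer with $N'$ negatives, and let $\mathcal L^*$ be its value. We bound $\bar\omega$ by the cost of requiring an extra margin $c$.

*Step 1: a comparison network.* Lemma B.5(a) gives $H=\log N+(1-o(1))T$. Put
$$\beta^\circ=\log N'+2n+\Lambda,\qquad c=H-\beta^\circ-\tau T=(1-\varrho-\tau-o(1))T>0 .$$
Apply the subgradient inequality for $\Phi_{\rm all}$ at the minimizer. Balance cancels the offsets, and Lemma B.1 gives $G(s)=\lambda\mathcal E$ and $G(s^\circ)\le\lambda kB$. We obtain
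$$\mathcal L^*+\bar\omega c\le\mathbb E\,\ell(\beta^\circ+c-s_0^\circ)+N'\,\mathbb E\,\ell(s_1^\circ-\beta^\circ)+\lambda kB .$$
For $0<\theta\le1$ we have $\ell(u)\le e^{\theta u}/\theta$. With $\theta=1$, Lemma B.3 bounds the second term by $e^{-\Lambda}$. With $\theta=\tau n_0/(2Bn)$, it bounds the first by
$$\frac{2Bn}{\tau n_0}\exp\Big(-\frac{\tau^2n_0^2}{4n}\Big)=o(T)\,e^{-\Lambda}.$$
Since $Te^{-\Lambda}\le T\lambda/(qD)=\lambda kB$,
$$\mathcal L^*+\bar\omega c\le(1+o(1))\lambda kB. \tag{11}$$
In particular, $\lambda=o(qD)$ gives $\mathcal L^*=o(T)$.

*Step 2: the minimizer has large weight.* We claim that $\mathcal E\ge(\varrho-\tau-o(1))kB$. This is trivial if $\varrho\le\tau$. Otherwise, consider the first $N$ negatives. Jensen's inequality and exchangeability give
$$\ell\Big(\mathbb E\max_{1\le i\le N}s_i-\beta\Big)\le\sum_{i=1}^N\mathbb E\,\ell(s_i-\beta)\le\frac N{N'}\mathcal L^*\le Te^{-\varrho T}.$$
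The right side tends to zero, and $\ell(u)\ge e^u/2$ for $u\le0$. Thus $\mathbb E\max_{1\le i\le N}s_i-\beta\le-\varrho T+\log(2T)$. Also $\beta-\mathbb Es_0\le\mathcal L^*=o(T)$, because $\ell(u)\ge u$. Hence $\mathrm{Mar}_N(s)\ge(\varrho-o(1))T$, and Lemma B.5(c) proves the claim.

*Step 3: conclusion.* Insert $\mathcal L^*\ge\lambda\mathcal E$ in (11):
$$\bar\omega\,(1-\varrho-\tau-o(1))\,qDkB\le(1-\varrho+\tau+o(1))\,\lambda kB .$$
Since $1-\varrho\ge\gamma$, this gives $\liminf\widehat D/D\ge(\gamma-\tau)/(\gamma+\tau)$. Let $\tau\to0$ and apply Lemma B.2. □

## F Proof of Theorem 3.5

*Step 1: reduction to a convex problem.* A linear network has score $x^\top\Theta y$ with $\sum_j|\Theta_{jj}|\le\mathcal E$. Flipping the sign of coordinate $j$ in all of $x,y^0,\dots,y^N$ preserves their joint law. Averaging over these flips replaces $\Theta$ by its diagonal, and by convexity this does not increase the loss. So the minimum $\mathcal L^*$ over linear networks equals the minimum over $p=(p_j^\pm)\ge0$ and $\beta$, where
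$$\Theta=\mathrm{diag}(p_j^+-p_j^-),\qquad \mathcal E=\sum_j(p_j^++p_j^-).$$
The objective is convex and coercive in $(p,\beta)$, and $\mathcal L^*\le2\log2$.

*Step 2: the iterates stay diagonal.* Suppose $\Theta=W^\top V$ is diagonal. The flips then preserve all scores, and hence all gradient weights. So the matrix $\mathbb E[\omega_0x(y^0)^\top-\sum_{i\ge1}\omega_ix(y^i)^\top]$ is diagonal. Its entries $G_j$ satisfy
$$|G_j|\le\mathbb E|x_jy^0_j|+\mathbb E|x_j|\;\mathbb E\max_{i\ge1}|y^i_j|\le\Gamma-\lambda .$$
Let $W_j,V_j$ denote columns. One step multiplies $W_j\pm V_j$ by $1-\eta_tg_j^\pm$, where $g_j^\pm=\lambda\mp G_j$ and $|\eta_tg_j^\pm|\le\frac12$. These $2d_1$ vectors start orthogonal, so by induction they stay orthogonal and $\Theta$ stays diagonal. With $p_j^\pm=\|W_j\pm V_j\|^2/4$, the update is
$$p_j^\pm\leftarrow(1-\eta_tg_j^\pm)^2p_j^\pm,\qquad \beta\leftarrow\beta-\eta_tg_\beta .$$
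Here $(g,g_\beta)$ is a subgradient of the convex objective of Step 1, and $|g_\beta|\le1$.

*Step 3: convergence.* For any minimizer $(\bar p,\bar\beta)$, define
$$\Psi=\sum_{j,\pm}\Big(\bar p_j^\pm\log\frac{\bar p_j^\pm}{p_j^\pm}-\bar p_j^\pm+p_j^\pm\Big)+(\beta-\bar\beta)^2\ge0 .$$
Using $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$ and the subgradient inequality,
$$\Psi_{t+1}-\Psi_t\le-2\eta_t(\mathcal L_t-\mathcal L^*)+\eta_t^2\big(\Gamma^2(2\bar{\mathcal E}+\mathcal E_t)+1\big).$$
Now $\lambda\mathcal E_t\le\mathcal L_t$, $\lambda\bar{\mathcal E}\le\mathcal L^*\le2\log2$, $\eta_t\Gamma^2\le\lambda/2$ and $\Gamma^2/\lambda\ge2$. Therefore
$$\Psi_{t+1}-\Psi_t\le-\eta_t(\mathcal L_t-\mathcal L^*)+5\eta_t^2\Gamma^2/\lambda. \tag{12}$$
Summing (12) shows that the iterates are bounded and that $\liminf\mathcal L_t=\mathcal L^*$. So a subsequence converges to a minimizer. Take this minimizer as $(\bar p,\bar\beta)$. Then $\Psi_t\to0$ along the subsequence, and (12) with $\sum\eta_t^2<\infty$ gives $\Psi_t\to0$ along the whole sequence. Hence $(p,\beta)\to(\bar p,\bar\beta)$. The vectors $W_j\pm V_j$ have fixed directions, so $W$ and $V$ converge as well. □
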